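\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{myrem}{Remark}[section]
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_2}

\title{Ill-conditioned and singular signings of dense random combinatorial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q_n$ be an $n\times n$ matrix with independent rows, each uniform among the
$0/1$ vectors with $d\ge\lambda n$ ones, where $\lambda>0$ is fixed. Let $M_n$ be
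obtained by giving its entries random signs. We show that for $k_0\le k\le n$,
with probability tending to one, the signs in the last $k$ rows of $M_n$ can be
changed so that the matrix is invertible and has smallest singular value at most
$k^{-cn}$. Here $c>0$ and $k_0$ depend only on $\lambda$. The worst invertible
signing of a typical $Q_n$ therefore has smallest singular value
$n^{-\Theta(n)}$. If also $d\le(1-\lambda)n$, we show that with probability
tending to one the least rank of a signing is the rank of $Q_n$ modulo $2$. For
odd $d$ in this range, the probability that every signing is invertible tends to
$0.2887\ldots$.
\end{abstract}

\section{Introduction and Main Results}

The smallest singular value of a real $n\times n$ matrix $A$,
\[
s_n(A)=\min_{\nm{x}=1}\nm{Ax},
\]
is its distance to the singular matrices in operator norm. For the matrices
considered here, it is the main source of a large condition number.

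For centered i.i.d.\ subgaussian entries of variance one, Rudelson and Vershynin
\cite{RV08} proved that
\begin{equation}\label{eq:RV}
\PP\big(s_n\le\varepsilon n^{-1/2}\big)\le C\varepsilon+e^{-cn},
\qquad\varepsilon\ge0 .
\end{equation}
Sah, Sahasrabudhe and Sawhney \cite{SSS} found the asymptotics of this
probability down to an exponentially small scale. For sign matrices, the case
$\varepsilon=0$ is treated sharply by Tikhomirov \cite{Tik} and by Hu, Song and
Wu \cite{HSW}.

Similar estimates are known under row constraints. Let $Q_n$ have independent
rows, each uniform among the vectors in $\{0,1\}^n$ with exactly $d$ ones. For
$d=n/2$, Tran \cite{Tran} proved \eqref{eq:RV} for $Q_n$, and Jain, Sah and
Sawhney \cite{JSS} obtained the best exponential rate. A \emph{signing} of $Q_n$
is an entrywise product $Q_n\circ\Xi$ with $\Xi\in\{-1,1\}^{n\times n}$. We write
$M_n$ for a uniformly random signing. This model is a relative of Cook's signed
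regular matrices \cite{Cook}. Yu \cite{Yu} proved \eqref{eq:RV} for $M_n$ when
$d=n/2$, and Shi, Song, Yu and Yu \cite{SSYY} showed that $n^{-1/2}$ is the true
order of $s_n(M_n)$.

We ask how much of Yu's theorem can be extended from most signings to all of
them. The exceptional event in \eqref{eq:RV} contains both the singular signings
and the invertible ones with very small $s_n$. For a typical support, do the
former exist, and how small can $s_n$ be for the latter?

When the support is not prescribed, the second question is the anti-Hadamard
problem of Graham and Sloane \cite{GS}. Building on work of H\aa stad \cite{Has},
Alon and Vu \cite{AV} constructed invertible sign matrices with
$s_n=n^{-(1/2+o(1))n}$. These constructions use the characters of the Boolean
cube and specify every entry. In our setting the matrix is given modulo $2$, and
is random there. Our main result is that such extreme behavior still occurs, and
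that it can be produced by changing the signs of only a few rows.

\begin{Theorem}\label{main}
For every $\lambda\in(0,1]$ there exist $c>0$ and $k_0$ such that the following
holds for all sufficiently large $n$. Let $\lambda n\le d\le n$ and
$k_0\le k\le n$. With probability at least $1-n^{-1/2}$, there is a signing $M'$
of $Q_n$ which agrees with $M_n$ in the first $n-k$ rows and satisfies
\[
0<s_n(M')\le k^{-cn}.
\]
\end{Theorem}

\begin{myrem}
For $k=n$ the theorem is optimal up to the value of $c$. An invertible signing
has determinant at least $1$ in absolute value, and by Hadamard's inequality each
column of its adjugate has norm at most $d^{(n-1)/2}$. Hence, with probability
tending to one,
\[
n^{-n/2}\le\min\{s_n(M'):M'\text{ is an invertible signing of }Q_n\}\le n^{-cn}.
\]
We do not determine the best constant in the exponent.
\end{myrem}

\begin{myrem}
The last $k$ rows have $2^{kd}$ signings, so Theorem \ref{main} gives the lower
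tail bound
\[
\PP\big(0<s_n(M_n)\le k^{-cn}\big)\ge2^{-kd-1}.
\]
In particular, $\PP(0<s_n(M_n)\le e^{-Ln})\ge e^{-C(\lambda,L)n}$ for every fixed
$L$ and all large $n$. So the term $e^{-cn}$ in \eqref{eq:RV} covers invertible
matrices at every exponential scale. Taking $d=n$ and a fixed $\gamma\in(0,1)$,
we also see that at least $2^{n^2-O(n^{1+\gamma})}$ sign matrices satisfy
$0<s_n\le n^{-c\gamma n}$.
\end{myrem}

The first question has an exact answer: parity is the only obstruction.

\begin{Theorem}\label{rank}
Fix $\lambda>0$ and let $\lambda n\le d\le(1-\lambda)n$. With probability tending
to one,
\[
\min_{\Xi}\operatorname{rank}_{\R}(Q_n\circ\Xi)=\operatorname{rank}_{\F_2}(Q_n).
\]
If $d$ is odd, the probability that every signing of $Q_n$ is invertible tends to
$\prod_{i\ge1}(1-2^{-i})=0.2887\ldots$.
\end{Theorem}

The minimum on the left is called the square root rank of $Q_n$; see
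\cite{FGPRT}. For even $d$, balancing the signs in each row always gives a
singular signing. For odd $d$, the two theorems show that a positive proportion
of supports have no singular signing, and yet have a signing within $n^{-cn}$ of
a singular matrix.

To prove Theorem \ref{main}, we sign the last $k$ rows one at a time. If the rows
fixed so far have a kernel of dimension $m$, we look for a signing of the next
row at distance about $e^{-cn/m}$ from their span. These gains multiply, and
$\sum 1/m$ produces the factor $\log k$. The difficulty is that each chosen row
belongs to an exponentially small set, so the usual union bound no longer rules
out arithmetic structure in the kernel. We track instead an averaged quantity.
Put
\[
\sigma(\theta)=\sum_{j=1}^n\sin^2(\pi\theta_j),\qquad
I_\beta(K,R)=\int_{\theta\in K,\ \sqrt n\le\nm\theta\le R}
e^{-\beta\sigma(\theta)}\,d\theta ,
\]
where $d\theta$ is Lebesgue measure on the subspace $K\subseteq\R^n$.

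\begin{mydef}[Spread and flat subspaces]
A subspace $K$ of dimension $m$ is \emph{$(\beta,h)$-spread} if
$I_\beta(K,R)\le e^{-h}R^m$ for all $R>0$. A subspace $F$ is \emph{$b$-flat} if
$\|\theta\|_\infty\le n^{-b}\nm\theta$ for all $\theta\in F$, and
$\sigma(\theta)\ge b\nm\theta^2$ for all $\theta\in F$ with
$\nm\theta\le2\sqrt n$.
\end{mydef}

We use two values of $\beta$ throughout:
\[
\beta_1=\lambda/4,\qquad\beta_2=k^{1/4}.
\]
The first guarantees that the desired row exists. The second guarantees that it
cuts the kernel in a generic direction. The following theorem is the inductive
step.

\begin{Theorem}\label{step}
Let $\lambda\in(0,1]$ and $b\in(0,1/4]$. There exists $k_0$ such that the
following holds for all sufficiently large $n$. Let $\lambda n\le d\le n$,
$k_0\le k\le n^b$ and $\sqrt k\le m\le k$. Let $F$ be $b$-flat, and let
$K\subseteq F$ be an $m$-dimensional subspace which is $(\beta_1,h_1)$-spread and
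$(\beta_2,h_2)$-spread, where
\[
2bn\le h_1\le n,\qquad 3n\le h_2\le n\log k .
\]
Let $w\in F$ be a unit vector orthogonal to $K$. Then for all but a fraction
$4/n$ of the $d$-element sets $S\subseteq[n]$, there is $z\in\{-1,0,1\}^n$ with
support $S$ such that
\begin{enumerate}
\item[(i)] $0<\nm{P_Kz}\le ne^{-bn/m}$;
\item[(ii)] $|\ip zw|\ge1/n$;
\item[(iii)] $K\cap z^\perp$ is $(\beta_1,h_1-2n/m^2)$-spread and
$(\beta_2,h_2-3n/m)$-spread.
\end{enumerate}
If no $w$ is given, the same statement holds without (ii).
\end{Theorem}

Thus $h_1$ is almost conserved. Each gain is paid for out of $h_2$, which is
initially of order $n\log k$.

\begin{myrem}
Several ingredients have earlier sources. The scale $e^{-cn/m}$ is that of
balancing $n$ random vectors in $\R^m$ \cite{TMR}. Finding signs by Fourier
inversion follows \cite{KLP,HR}. Lemma \ref{lcd} adapts the estimate of Rudelson
and Vershynin \cite{RV09} for the least common denominator of a random subspace.
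The averaging over hyperplanes in Section \ref{sec:slice} is in the spirit of
Kaufman's proof of the projection theorem \cite{Kau}.
\end{myrem}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the operator norm, and $P_K$ for
the orthogonal projection onto $K$. Positive constants $C,c$ may change from line
to line. They depend only on $\lambda$, and in Section \ref{sec:step} also on
$b$. We always take $n$ large. We use without comment that a ball of radius
$\rho$ in $\R^m$ has volume between $(2\rho/\sqrt m)^m$ and $(2\rho)^m$.

\subsection{Organization}
Section \ref{sec:prelim} collects elementary estimates. Section \ref{sec:kernel}
shows that the kernel of the first $n-k$ rows is flat and spread. Theorems
\ref{step}, \ref{main} and \ref{rank} are proved in Sections \ref{sec:step},
\ref{sec:main} and \ref{sec:rank}, in that order.

\section{Preliminaries}\label{sec:prelim}

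Let $z$ be a row of $M_n$ and let $S$ be its support. Conditioning on $S$ shows
that for every unit vector $x$,
\begin{equation}\label{eq:mom}
\EE\ip zx^2=d/n,\qquad\EE\ip zx^4\le3,\qquad\EE e^{t\ip zx}\le e^{t^2/2}.
\end{equation}
For $d=n/2$, the next lemma is \cite[Lemma 2.3 and Proposition 2.1]{Yu}.

\begin{lemma}\label{basic}
Let $B$ consist of at least $n/2$ rows of $M_n$. Then
$\PP(\nm{Bx}\le c\sqrt n)\le e^{-cn}$ for every unit vector $x$, and
$\PP(\|B\|>C\sqrt n)\le e^{-n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $\nm{Bx}^2$ is a sum of independent, uniformly subexponential
variables, and its mean lies in $[\lambda n/2,n]$. Bernstein's inequality gives
the first bound. It also gives the second, after a union bound over a $1/2$-net
of the sphere.
\end{proof}

The function $\sigma$ is $\pi\sqrt n$-Lipschitz, and
\begin{equation}\label{eq:sigma}
4\dist(\theta,\Z^n)^2\le\sigma(\theta)\le\pi^2\nm\theta^2,\qquad
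\sigma(\theta)\le2\sigma(\theta+x)+2\sigma(x).
\end{equation}
It controls the conditional characteristic function
\[
\psi_S(\theta)=\EE\big[e^{i\pi\ip z\theta}\mid S\big]
=\prod_{j\in S}\cos(\pi\theta_j).
\]
Indeed, Maclaurin's inequality and $|\cos t|\le1-\frac12\sin^2t$ give
\begin{equation}\label{eq:char}
\EE|\psi_S(\theta)|\le\Big(\frac1n\sum_{j=1}^n|\cos\pi\theta_j|\Big)^d
\le e^{-2\beta_1\sigma(\theta)} .
\end{equation}
For a positive definite operator $T$ on a subspace $K$, we have the Gaussian
identity
\begin{equation}\label{eq:fourier}
e^{-\pi\nm{TP_Kz}^2/4}=\frac1{\det T}\int_K e^{i\pi\ip z\theta}
e^{-\pi\nm{T^{-1}\theta}^2}\,d\theta
\end{equation}
and the tail bound
\begin{equation}\label{eq:tail}
\int_{\nm{T^{-1}\theta}>n}e^{-\pi\nm{T^{-1}\theta}^2}\,d\theta
\le e^{-n^2}\det T .
\end{equation}

The next lemma passes from one radius to all larger radii. It is important that
$\beta$ does not change.

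\begin{lemma}\label{pd}
Let $K$ be a subspace of dimension $m\ge1$, and let $\beta,\rho>0$.
\begin{enumerate}
\item[(i)] The integral of $e^{-\beta\sigma}$ over any ball of radius $\rho/2$ in
$K$ is at most $2^m\big((2\sqrt n)^m+I_\beta(K,\rho)\big)$.
\item[(ii)] If $I_\beta(K,R)\le n^{Cm}(R/\rho)^m$ for all $R\le\rho$, then $K$ is
$(\beta,\,m\log\rho-C'm\log n)$-spread, where $C'$ depends only on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^{-\beta\sin^2\pi t}=\exp\big(\frac\beta2(\cos2\pi t-1)\big)$, the
function $f=e^{-\beta\sigma}$ is a characteristic function. Let $U\subset K$ be
the centered ball of radius $\rho/2$, and let
$g=\mathbf 1_U*\mathbf 1_U/\operatorname{vol}(U)$. The Fourier transform of $g$
is nonnegative. Hence
\[
\int_Kf(\theta)g(\theta-x)\,d\theta\le\int_Kf(\theta)g(\theta)\,d\theta
\qquad(x\in K).
\]
Now $g\le1$, $g$ vanishes outside $2U$, and $g\ge2^{-m}$ on $U$. This proves (i).
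For $R>\rho$, cover the ball of radius $R$ by at most $(5R/\rho)^m$ balls of
radius $\rho/2$. Then (ii) follows from (i).
\end{proof}

\section{The kernel of the random rows}\label{sec:kernel}

In this section $B$ consists of the first $n-k$ rows of $M_n$, and $F=\ker B$.

\begin{proposition}\label{start}
There exist $b\in(0,1/4]$ and $k_0$, depending only on $\lambda$, such that the
following holds for $k_0\le k\le n^b$. With probability at least $1-C/n$, the
space $F$ has dimension $k$, is $b$-flat, is $(\beta_1,3bn)$-spread, and is
$(\beta_2,\frac1{25}n\log k)$-spread.
\end{proposition}

We first keep $F$ away from the integer lattice.

\begin{lemma}\label{lcd}
There exist $\delta_0\in(0,1/4)$ and $k_0$ such that the following holds for
$k_0\le k\le\sqrt n$ and $k^{-1/10}\le\delta\le\delta_0$. With probability at
least $1-e^{-cn}$, every $\theta\in F$ with $\nm\theta\le R_0:=\delta^{-n/(2k)}$
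satisfies
\[
\dist(\theta,\Z^n)\ge\delta\min(\nm\theta,\sqrt n).
\]
\end{lemma}

\begin{proof}
We work on the event $\|B\|\le C\sqrt n$. An integer vector $y$ with
$\nm y^2\le\ell$ has $\|y\|_1\le\ell$, so there are at most
$\binom{2n+\ell}{\ell}$ such vectors. Choose $c_1\in(0,1)$ small. By Lemma
\ref{basic} and a union bound, we may assume that $\nm{By}>c\sqrt n\nm y$ for all
nonzero $y\in\Z^n$ with $\nm y\le2c_1\sqrt n$. For $\theta\in F$ we have
$\nm{By}\le C\sqrt n\nm{y-\theta}$. It follows that, for some $c_2\in(0,1/2)$,
\begin{equation}\label{eq:short}
\dist(\theta,\Z^n)\ge c_2\nm\theta
\qquad\text{if }\theta\in F,\ \nm\theta\le c_1\sqrt n .
\end{equation}

Let $\delta_0\le c_1c_2/2$ and put $s=\delta\sqrt n\ge1$. If the conclusion
fails, there is $\theta\in F$ with $c_1\sqrt n\le\nm\theta\le R_0$ and
$\dist(\theta,\Z^n)\le s$. Take such a $\theta$ of least norm, and let $y$ be a
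nearest integer point. By minimality and \eqref{eq:short},
$\dist(t\theta,\Z^n)\ge\min(c_2|t|\nm\theta,s)$ for $|t|<1$. Since
$\nm{y-\theta}\le s\le c_2\nm\theta/2$, we get
\begin{equation}\label{eq:y}
\frac{c_1\sqrt n}2\le\nm y\le2R_0,\qquad
\dist(ty,\Z^n)\ge\min\Big(\frac{c_2|t|\nm y}4,\frac s2\Big)
\quad\text{for }|t|\le\frac12 .
\end{equation}
Moreover, $\nm{By}\le Cs\sqrt n$.

Now fix any $y\in\Z^n$ satisfying \eqref{eq:y}. By \eqref{eq:char} and the
Gaussian identity in one dimension,
\[
\EE e^{-\pi\ip zy^2/(4s^2)}
\le s\int_\R e^{-\pi s^2t^2-2\beta_1\sigma(ty)}\,dt
\le\frac{Cs}{\nm y}+Ce^{-c\delta^2n}\le\frac{Cs}{\nm y}.
\]
The last step uses $R_0\le e^{c\delta^2n}$, which holds for large $k_0$ because
$\delta^2k\ge k^{4/5}$ and $\log(1/\delta)\le\log k$. By independence of the rows
and Markov's inequality,
\[
\PP\big(\nm{By}\le Cs\sqrt n\big)\le C^n(s/\nm y)^{n-k}.
\]
For $\rho\ge c_1\sqrt n/2$, at most $(C\rho/\sqrt n)^n$ integer points have norm
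in $[\rho,2\rho]$. If $\rho\le2R_0$, their contribution to the union bound is at
most
\[
C^n\delta^{n-k}R_0^k\le(C\delta^{1/3})^n .
\]
There are $O(n)$ dyadic values of $\rho$, and $C$ does not depend on $\delta_0$.
Taking $\delta_0$ small proves the lemma.
\end{proof}

\begin{lemma}\label{deloc}
There is $c_0>0$ such that for $k_0\le k\le n^{1/4}$, with probability at least
$1-C/n$, we have $\dim F=k$ and $\|\theta\|_\infty\le n^{-c_0}\nm\theta$ for all
$\theta\in F$.
\end{lemma}

\begin{proof}
Remove one row $z$ from $B$, and apply Lemma \ref{lcd} to the other rows, with
$k+1$ in place of $k$ and $\delta=\delta_0$. Fix those rows, assume the
conclusion of that lemma, and let $v$ be a unit vector in their kernel. Then
$\sigma(tv)\ge c\min(t^2,n)$ for $|t|\le n^4$. By \eqref{eq:char} and
\eqref{eq:fourier},
\[
\PP(\ip zv=0)\le n^{-3}\int_\R e^{-\pi t^2/n^6-2\beta_1\sigma(tv)}\,dt
\le Cn^{-3}.
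\]
A union bound over the rows shows that they are linearly independent with
probability at least $1-Cn^{-2}$.

Fix $j\in[n]$. Let $P_i$ be the projection onto the kernel of the first $i$ rows,
and put $a_i=\nm{P_ie_j}^2$. Suppose that $P_{i-1}$ has rank $m=n-i+1$ and that
$a_{i-1}>0$. Let $u=P_{i-1}e_j/\sqrt{a_{i-1}}$, and let $z$ be the $i$th row. If
$P_{i-1}z\ne0$, then
\[
a_i=a_{i-1}\Big(1-\frac{\ip zu^2}{\nm{P_{i-1}z}^2}\Big).
\]
Condition on the earlier rows. By \eqref{eq:mom} and the Paley--Zygmund
inequality, $\ip zu^2\ge\lambda/2$ with probability at least $\lambda^2/12$. By
Markov's inequality, $\nm{P_{i-1}z}^2>24m/\lambda^2$ with probability at most
$\lambda^2/24$.

Call step $i$ successful if $a_i\le(1-\lambda^3/(48m))a_{i-1}$, or if the earlier
rows are dependent. Given the past, each step is successful with probability at
least $\lambda^2/24$. Consider a dyadic range $L<m\le2L$ with
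$\sqrt n\le L\le n/2$. By Azuma's inequality, it contains at least $cL$
successful steps, except with probability $e^{-c\sqrt n}$. When the rows are
independent, the nonincreasing sequence $a_i$ then drops by a constant factor
over this range. There are at least $c\log n$ ranges, so
$a_{n-k}\le n^{-2c_0}$. Finally, take a union bound over $j$, and note that
$|\theta_j|\le\nm{P_Fe_j}\nm\theta$ for $\theta\in F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{start}]
Put $b=\min(c_0,\lambda\delta_0^2/4)$. Assume the conclusion of Lemma
\ref{deloc}, and that of Lemma \ref{lcd} for both $\delta=\delta_0$ and
$\delta=k^{-1/10}$. Then $F$ has dimension $k$ and is $b$-flat.

Define $\rho_1,\rho_2$ by $\rho_1^k=e^{4bn}$ and $\rho_2^k=k^{n/20}$. For
$\theta\in F$ with $\nm\theta\ge\sqrt n$, the two choices of $\delta$ give
\begin{align*}
\beta_1\sigma(\theta)&\ge\lambda\delta_0^2n\ge k\log\rho_1
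&&\text{if }\nm\theta\le\rho_1,\\
\beta_2\sigma(\theta)&\ge4k^{1/20}n\ge k\log\rho_2
&&\text{if }\nm\theta\le\rho_2 .
\end{align*}
Hence $I_{\beta_i}(F,R)\le2^k(R/\rho_i)^k$ for $R\le\rho_i$. Since
$k\log n=o(n)$, Lemma \ref{pd}(ii) gives both spread conditions.
\end{proof}

\section{Proof of Theorem \ref{step}}\label{sec:step}

Write $P=P_K$ and set
\[
D=e^{bn/m},\qquad R_*=e^{(h_2-2n)/m}.
\]
For large $k_0$ we have $e^{n/m}\le R_*\le e^n$. Since $m\le n^b\le n^{1/4}$, we
also have
\begin{equation}\label{eq:sizes}
m\log n=o(n^{2b}),\qquad m\log n=o(n/m^2).
\end{equation}

\subsection{Signings close to the span}

Let $G_S$ be the set of $z\in\{-1,0,1\}^n$ with support $S$ such that
$\nm{Pz}\le n/D$ and $|\ip zw|\ge1/n$. If no $w$ is given, omit the second
condition and the estimates below that involve $w$.

\begin{lemma}\label{many}
For all but a fraction $1/n$ of the sets $S$,
\begin{equation}\label{eq:good}
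\PP(z\in G_S\mid S)\ge n^{-2m}D^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega(z)=e^{-\pi D^2\nm{Pz}^2/4}$ and $g(\theta)=e^{-\pi\nm\theta^2/D^2}$.
By \eqref{eq:fourier}, for every $x\in\R^n$,
\begin{equation}\label{eq:tilt}
\EE\big[\omega(z)e^{i\pi\ip zx}\mid S\big]
=D^{-m}\int_K\psi_S(\theta+x)g(\theta)\,d\theta .
\end{equation}
Put $r=n^b/4$. If $\theta\in K$ and $\nm\theta\le r$, flatness gives
$\|\theta\|_\infty\le1/4$, and so $\psi_S(\theta)>0$. If $\nm\theta\le1/4$, then
$\psi_S(\theta)\ge1-\pi^2\nm\theta^2/2\ge1/2$. Therefore, for every $S$,
\begin{equation}\label{eq:mainterm}
\int_{\theta\in K,\ \nm\theta\le r}\psi_S(\theta)g(\theta)\,d\theta\ge n^{-m}.
\end{equation}

We next bound
\[
J_S=\int_{\theta\in K,\ \nm\theta>r}|\psi_S(\theta)|g(\theta)\,d\theta
+\int_K|\psi_S(\theta+rw)|g(\theta)\,d\theta .
\]
When $\nm\theta\le\sqrt n$, the argument of $\psi_S$ in either integral lies in
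$F$ and has norm in $[r,2\sqrt n]$, because $w\perp K$. So $\sigma\ge br^2$ at
that point. When $\sqrt n\le\nm\theta\le nD$, we use
$2\sigma(\theta+rw)\ge\sigma(\theta)-2\pi^2r^2$, which follows from
\eqref{eq:sigma}. For larger $\theta$ we use \eqref{eq:tail}. By \eqref{eq:char},
\[
\EE J_S\le2(2\sqrt n)^me^{-2\beta_1br^2}
+2e^{Cr^2}I_{\beta_1}(K,nD)+2D^me^{-n^2}.
\]
Here $I_{\beta_1}(K,nD)\le n^me^{-bn}$ and $r^2\le\sqrt n$. Thus
$\EE J_S\le\exp(-cn^{2b})$ by \eqref{eq:sizes}. Consequently $J_S\le n^{-m}/4$
for all but a fraction $1/n$ of the sets $S$.

Fix such an $S$. Taking $x=0$ and $x=rw$ in \eqref{eq:tilt}, and using
\eqref{eq:mainterm}, we find
\[
Z:=\EE[\omega(z)\mid S]\ge\tfrac34(nD)^{-m},\qquad
\big|\EE[\omega(z)\cos(\pi r\ip zw)\mid S]\big|\le Z/3 .
\]
Reweight the signings of $S$ by $\omega/Z$. Under the new probability measure,
$1-\cos(\pi r\ip zw)$ has mean at least $2/3$. This variable is at most $2$, and
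it is $o(1)$ when $|\ip zw|<1/n$. Also, the event $\nm{Pz}>n/D$ has measure at
most $e^{-\pi n^2/4}/Z=o(1)$. So $G_S$ has measure at least $1/4$. Since
$\omega\le1$, we conclude that $\PP(z\in G_S\mid S)\ge Z/4$.
\end{proof}

Call $S$ good if it satisfies \eqref{eq:good}. Choose $S$ uniformly and, if it is
good, choose $z$ uniformly from $G_S$. Let $\PP^*(\mathcal A)$ be the probability
that $S$ is good and $z\in\mathcal A$, and let $\EE^*$ denote integration against
$\PP^*$. Then
\begin{equation}\label{eq:dom}
\PP^*(\mathcal A)\le n^{2m}D^m\,\PP\big(z\in\mathcal A,\ \nm{Pz}\le n/D\big).
\end{equation}

\subsection{Anti-concentration for the chosen row}

Although $Pz$ is very short under $\PP^*$, its direction avoids every fixed
hyperplane.

\begin{lemma}\label{slab}
For every $\theta\in K$ with $\nm\theta\ge1$,
\[
\PP^*\big(|\ip z\theta|\le\nm{Pz}\big)\le\frac{n^{Cm}}{\min(\nm\theta,R_*)}.
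\]
In particular, $\PP^*(Pz=0)\le1/n$.
\end{lemma}

\begin{proof}
Put $v=\theta/\nm\theta$ and $s=\min(\nm\theta,R_*)$. Let $T$ act as $sD/n$ on
$v$ and as $D/n$ on $K\cap v^\perp$. If $|\ip z\theta|\le\nm{Pz}\le n/D$, then
$\nm{TPz}^2\le2$. By \eqref{eq:dom}, \eqref{eq:fourier}, \eqref{eq:tail} and
\eqref{eq:char}, the probability in question is at most
\[
\frac{Cn^{3m}}s\Big(1+\int_{\mathcal E}e^{-2\beta_1\sigma(x)}\,dx\Big),
\]
where $\mathcal E=\{x\in K:\nm{T^{-1}x}\le n\}$ is an ellipsoid with semiaxes
$sD,D,\dots,D$. It remains to show that this integral is at most $n^{Cm}$. The
region $\nm x\le2\sqrt n$ contributes at most $n^m$.

Let $x\in\mathcal E$ with $\nm x\ge2\sqrt n$. On the ball of radius $1/n$ about
$x$ in $K$, the function $\beta_2\sigma$ differs from $\beta_2\sigma(x)$ by at
most $1$. The second spread condition therefore gives
\[
n^{-2m}e^{-\beta_2\sigma(x)-1}\le I_{\beta_2}(K,2R_*D)\le2^me^{-(2-b)n}.
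\]
Hence $\beta_2\sigma(x)\ge n$. For large $k_0$, this implies
\[
\beta_1\sigma(x)\ge\frac{\lambda n}{4k^{1/4}}\ge\frac{n\log k}{\sqrt k}
\ge\log R_* .
\]
So $e^{-2\beta_1\sigma(x)}\le s^{-1}e^{-\beta_1\sigma(x)}$. The ellipsoid
$\mathcal E$ can be covered by $C^ms$ balls of radius $D/2$. The first spread
condition gives $I_{\beta_1}(K,D)\le1$. By Lemma \ref{pd}(i), the integral of
$e^{-\beta_1\sigma}$ over each of these balls is at most $n^{Cm}$. This proves
the required bound.

For the last assertion, take $\nm\theta=R_*\ge e^{n/m}$ and use
\eqref{eq:sizes}.
\end{proof}

\subsection{The new kernel is spread}\label{sec:slice}

\begin{proof}[Proof of Theorem \ref{step}]
Let $(\beta,h)$ be either of the pairs $(\beta_i,h_i)$. Suppose that $Pz\ne0$,
and put $\nu=Pz/\nm{Pz}$ and $K'=K\cap z^\perp$. Let $\theta'\in K'$ with
$\nm{\theta'}\ge\sqrt n$, and let $0\le t\le1/n$. The point
$\theta=\theta'+t\nu$ satisfies
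\[
\nm{\theta'}\le\nm\theta\le2\nm{\theta'},\qquad
\beta\sigma(\theta)\le\beta\sigma(\theta')+1,\qquad|\ip z\theta|\le\nm{Pz}.
\]
Integrating over $\theta'$ and $t$ gives
\[
I_\beta(K',R)\le en\int_{\theta\in K,\ \sqrt n\le\nm\theta\le2R}
e^{-\beta\sigma(\theta)}\,\mathbf 1_{\{|\ip z\theta|\le\nm{Pz}\}}\,d\theta .
\]
Take expectations and apply Lemma \ref{slab}. Splitting the integral into dyadic
shells and using that $K$ is $(\beta,h)$-spread, we obtain
\begin{equation}\label{eq:slice}
\EE^*\big[\mathbf 1_{\{Pz\ne0\}}I_\beta(K',R)\big]
\le n^{Cm}e^{-h}\big(R^{m-1}+R^m/R_*\big).
\end{equation}

Set $\tau=\min(R_*,e^{h/m})$ and $\rho=(e^h\tau)^{1/m}$, so that $\rho\ge\tau$.
For $R\le\rho$,
\[
e^{-h}\big(R^{m-1}+R^m/R_*\big)\le2e^{-h}R^{m-1}\rho/\tau=2(R/\rho)^{m-1}.
\]
Apply Markov's inequality to \eqref{eq:slice} at the $O(n)$ radii
$R=2^{-j}\rho\ge1$ with $j\ge0$, and use monotonicity in $R$ between them.
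Outside an event of $\PP^*$-measure at most $1/n$, we get
\[
I_\beta(K',R)\le n^{Cm}(R/\rho)^{m-1}\qquad\text{for all }R\le\rho .
\]
By Lemma \ref{pd}(ii), $K'$ is then $(\beta,h')$-spread with
\[
h'=(m-1)\log\rho-Cm\log n
\ge h-\Big(\frac hm-\log\tau\Big)-\frac h{m^2}-Cm\log n .
\]

For $h=h_1$ we have $\tau=e^{h_1/m}$, so \eqref{eq:sizes} gives
$h'\ge h_1-2n/m^2$. For $h=h_2$ we have $\tau=R_*$, so that
$h_2/m-\log\tau=2n/m$. Also $h_2/m^2\le n/(2m)$ for large $k_0$. Thus
$h'\ge h_2-3n/m$.

We have excluded four events, each of probability at most $1/n$: that $S$ is not
good, that $Pz=0$, and one event for each spread condition. Outside them, $z$
satisfies (i)--(iii). So at most a fraction $4/n$ of the sets $S$ admit no such
$z$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:main}

Take $b$ from Proposition \ref{start}, and let $k_0$ be large. We may assume that
$k\le n^b$. For larger $k$, use only the last $\lfloor n^b\rfloor$ rows and
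multiply $c$ by $b/2$. Fix the first $n-k$ rows, and assume that their kernel $F$
satisfies the conclusion of Proposition \ref{start}. We reveal the remaining
supports one at a time and choose signed rows $z_1,\dots,z_k$. Each support is
independent of all earlier choices. Write
$K_i=F\cap z_1^\perp\cap\dots\cap z_i^\perp$.

Let $m_1=\lceil k^{0.99}\rceil$ and $\ell=k-m_1$. Then
\[
0.009\log k\le\sum_{m=m_1+1}^k\frac1m\le0.01\log k,\qquad
\sum_{m>m_1}\frac2{m^2}\le b .
\]
We choose $z_1,\dots,z_\ell$ by applying Theorem \ref{step} to
$K_0=F,K_1,\dots,K_{\ell-1}$, starting from $h_1=3bn$ and
$h_2=\frac1{25}n\log k$. By (iii), at every step we have $h_1\ge2bn$ and
$h_2\ge0.01\,n\log k\ge3n$. So the hypotheses of Theorem \ref{step} remain valid.

It remains to specify $w$ at each step. No $w$ is used for $z_1$. For $i\ge1$,
let $Z_i$ be the $i\times n$ matrix with rows $P_Fz_1,\dots,P_Fz_i$. By (i) it
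has rank $i$, and its row space is $F\cap K_i^\perp$. Let $t_i>0$ be its $i$th
singular value. When choosing $z_{i+1}$, let $w$ be a corresponding unit right
singular vector. Write
\[
P_Fz_{i+1}=Z_i^\top\alpha+P_{K_i}z_{i+1},\qquad\alpha\in\R^i .
\]
By (ii),
\[
1/n\le|\ip{z_{i+1}}w|=|\ip\alpha{Z_iw}|\le t_i\nm\alpha .
\]
Since $Z_{i+1}^\top(-\alpha,1)=P_{K_i}z_{i+1}$, property (i) gives
\[
t_{i+1}\le\frac{\nm{P_{K_i}z_{i+1}}}{\nm\alpha}\le n^2e^{-bn/(k-i)}\,t_i .
\]
Also $t_1\le ne^{-bn/k}$. Therefore
\begin{equation}\label{eq:product}
t_\ell\le n^{2k}\exp(-0.009\,bn\log k)\le k^{-bn/200}.
\end{equation}

We now choose the last $m_1$ rows so that the matrix is invertible. Given
$K_i\ne\{0\}$, fix a unit vector $v\in K_i$. By flatness, $v$ has at least
$n^{2b}$ nonzero coordinates. The next support meets one of them with probability
at least $1-\exp(-\lambda n^{2b})$. In that case some signing $z_{i+1}$ of it has
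$\ip{z_{i+1}}v\ne0$, and the dimension of the kernel drops by one. The resulting
signing $M'$ is invertible.

Finally, choose a unit vector $u\in\R^\ell$ with $\nm{Z_\ell^\top u}=t_\ell$. The
vectors $Z_\ell^\top u$ and $\sum_iu_iz_i$ differ by an element of $F^\perp$,
which is the span of the first $n-k$ rows. So $Z_\ell^\top u$ is a combination of
the rows of $M'$ whose coefficient vector has norm at least $1$. By
\eqref{eq:product},
\[
0<s_n(M')\le t_\ell\le k^{-bn/200}.
\]
The total probability of failure is at most
$C/n+4k/n+k\exp(-\lambda n^{2b})\le n^{-1/2}$. \qed

\section{Proof of Theorem \ref{rank}}\label{sec:rank}

Let $S_1,\dots,S_n$ be the supports of the rows, and let
$\mathcal C\subseteq\F_2^n$ be the kernel of $Q_n$ modulo $2$. The all-ones
vector $\mathbf 1$ lies in $\mathcal C$ exactly when $d$ is even. For
$x\in\F_2^n$, let $|x|_*$ be the smaller of the number of its zeros and the
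number of its ones.

\begin{lemma}\label{parity}
Let $\lambda n\le d\le(1-\lambda)n$. A uniform $d$-element set $S$ satisfies
\begin{equation}\label{eq:bias}
\big|\EE(-1)^{\sum_{j\in S}x_j}\big|\le e^{-c|x|_*}\qquad(x\in\F_2^n).
\end{equation}
Let $n/2\le N\le n$ and $\mathcal X\subseteq\F_2^n\setminus\{0,\mathbf 1\}$. The
expected number of $x\in\mathcal X$ orthogonal modulo $2$ to $N$ given rows of
$Q_n$ is at most $(1+o(1))2^{-N}|\mathcal X|+e^{-cn}$.
\end{lemma}

\begin{proof}
Form $\min(|x|_*,\lfloor\lambda n/4\rfloor)$ disjoint pairs of coordinates, each
consisting of a zero and a one of $x$. Call a pair split if $S$ contains exactly
one of its elements. Exchanging the elements of the first split pair is an
involution which changes the parity of $\sum_{j\in S}x_j$. So the left side of
\eqref{eq:bias} is at most the probability that no pair is split. If the pairs
are revealed in order, each is split with conditional probability at least
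$\lambda^2/2$. This proves \eqref{eq:bias}.

By \eqref{eq:bias}, a vector with $|x|_*\ge\log^2n$ is orthogonal to all $N$ rows
with probability $(1+o(1))2^{-N}$. There are $e^{o(n)}$ vectors with
$1\le|x|_*<\log^2n$, and for each of them the probability is at most $e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
Every signing is congruent to $Q_n$ modulo $2$, and an odd minor is nonzero. So
its real rank is at least $n-s$, where $s=\dim\mathcal C$. We construct a signing
with $s$ independent null vectors.

By Lemma \ref{parity}, $\EE|\mathcal C|=O(1)$. Thus $|\mathcal C|\le n^{1/10}$
with probability $1-o(1)$. Given $S_i$, Hoeffding's inequality shows that all but
at most $2^{n+1}e^{-\sqrt n/2}$ vectors $x$ satisfy
\begin{equation}\label{eq:balanced}
\Big|\sum_{j\in S_i}(-1)^{x_j}\Big|\le n^{3/4}.
\end{equation}
Apply Lemma \ref{parity} to the other $n-1$ rows and take a union bound over $i$.
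With probability $1-o(1)$, \eqref{eq:balanced} holds for all $i$ and all
$x\in\mathcal C\setminus\{0,\mathbf 1\}$. Assume both events.

Let $\varphi$ be a linear functional on $\mathcal C$, with $\varphi(\mathbf 1)=1$
if $d$ is even. The number of $j\in S_i$ such that $x_j=\varphi(x)$ for all
$x\in\mathcal C$ equals
\[
\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\sum_{j\in S_i}(-1)^{x_j+\varphi(x)}
\ge\frac d{|\mathcal C|}-n^{3/4}\ge2^s .
\]
These functionals span the dual of $\mathcal C$. Choose a basis among them, and
let $x^{(1)},\dots,x^{(s)}$ be the dual basis of $\mathcal C$. Regard these as
$0/1$ vectors in $\Z^n$. They are linearly independent over $\R$. Define the type
of $j\in[n]$ to be $(x^{(1)}_j,\dots,x^{(s)}_j)\in\{0,1\}^s$. Then each $S_i$
contains at least $2^s$ indices of each of the unit types $e_1,\dots,e_s$.

Fix $i$. For each type other than $e_1,\dots,e_s$, give alternating signs to the
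indices in $S_i$ of that type. The signed sum of the types of these indices is a
vector $y\in\Z^s$ with $\|y\|_\infty\le2^s$. Let $N_a\ge2^s$ be the number of
indices in $S_i$ of type $e_a$. Since $x^{(a)}\in\mathcal C$, the integer
$y_a+N_a$ is even. Hence these $N_a$ indices can be given signs with sum $-y_a$.
The signed row is now orthogonal over $\R$ to every $x^{(a)}$. Doing this in each
row proves the first assertion.

Now let $d$ be odd. Put $\ell=\lfloor\log_2n\rfloor$, and let $\mathcal C_0$ be
the kernel modulo $2$ of the first $n-\ell$ rows. Its size is a power of two and
is at least $2^\ell$. Lemma \ref{parity} gives
$\EE|\mathcal C_0|\le(1+o(1))2^\ell$, so $\dim\mathcal C_0=\ell$ with probability
$1-o(1)$. The same lemma shows that, with probability $1-o(1)$, every nonzero
$x\in\mathcal C_0$ has $|x|_*\ge n/4$.

On these events, \eqref{eq:bias} shows that each of the last $\ell$ rows induces
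a functional on $\mathcal C_0$ whose law is within $2^\ell e^{-cn}$ of uniform in
total variation. So $\PP(\mathcal C=\{0\})$ differs by $o(1)$ from the
probability that a uniform $\ell\times\ell$ matrix over $\F_2$ is invertible.
That probability is $\prod_{i=1}^\ell(1-2^{-i})$. The second assertion now
follows from the first.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AV} Alon, N., Vu, V. H. Anti-Hadamard matrices, coin weighing, threshold
gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}
\textbf{79} (1997), 133--160.

\bibitem{Cook} Cook, N. A. On the singularity of adjacency matrices for random
regular digraphs. \emph{Probab. Theory Related Fields} \textbf{167} (2017),
143--200.

\bibitem{FGPRT} Fawzi, H., Gouveia, J., Parrilo, P. A., Robinson, R. Z., Thomas,
R. R. Positive semidefinite rank. \emph{Math. Program.} \textbf{153} (2015),
133--177.

\bibitem{GS} Graham, R. L., Sloane, N. J. A. Anti-Hadamard matrices.
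\emph{Linear Algebra Appl.} \textbf{62} (1984), 113--137.

\bibitem{Has} H\aa stad, J. On the size of weights for threshold gates.
\emph{SIAM J. Discrete Math.} \textbf{7} (1994), 484--492.

\bibitem{HR} Hoberg, R., Rothvoss, T. A Fourier-analytic approach for the
discrepancy of random set systems. \emph{Proc. SODA} (2019).

\bibitem{HSW} Hu, X., Song, Z., Wu, X. Sharp singularity asymptotics for discrete
random matrices. arXiv:2609.39463 (2026).

\bibitem{JSS} Jain, V., Sah, A., Sawhney, M. Singularity of discrete random
matrices. \emph{Geom. Funct. Anal.} \textbf{31} (2021), 1160--1218.

\bibitem{Kau} Kaufman, R. On Hausdorff dimension of projections.
\emph{Mathematika} \textbf{15} (1968), 153--155.

\bibitem{KLP} Kuperberg, G., Lovett, S., Peled, R. Probabilistic existence of
regular combinatorial structures. \emph{Geom. Funct. Anal.} \textbf{27} (2017),
919--972.

\bibitem{RV08} Rudelson, M., Vershynin, R. The Littlewood--Offord problem and
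invertibility of random matrices. \emph{Adv. Math.} \textbf{218} (2008),
600--633.

\bibitem{RV09} Rudelson, M., Vershynin, R. Smallest singular value of a random
rectangular matrix. \emph{Comm. Pure Appl. Math.} \textbf{62} (2009),
1707--1739.

\bibitem{SSS} Sah, A., Sahasrabudhe, J., Sawhney, M. On the Spielman--Teng
conjecture. arXiv:2405.20308 (2024).

\bibitem{SSYY} Shi, Y., Song, Z., Yu, K., Yu, T. An upper bound on the smallest
singular value of dense signed random combinatorial matrices. arXiv:2610.33427
(2026).

\bibitem{Tik} Tikhomirov, K. Singularity of random Bernoulli matrices.
\emph{Ann. of Math. (2)} \textbf{191} (2020), 593--634.

\bibitem{Tran} Tran, T. The smallest singular value of random combinatorial
matrices. arXiv:2007.06318 (2020).

\bibitem{TMR} Turner, P., Meka, R., Rigollet, P. Balancing Gaussian vectors in
high dimension. \emph{Proc. COLT} (2020).

\bibitem{Yu} Yu, K. The smallest singular value of signed random combinatorial
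matrices. arXiv:2604.11761 (2026).

\end{thebibliography}

\end{document}
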